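# Chaos on Top of Synchrony in Random Excitatory–Inhibitory Networks at High Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a random recurrent network remain chaotic while its population activity oscillates? For the two-population rate network with target-specific inhibition, Martorell, Calvo, Annibale and Muñoz concluded that it cannot. We prove that it can. Chaos is understood in the thermodynamic limit, with the network size sent to infinity before the time.

Let $g$ be the gain, $J_0$ and $J$ the mean and spread of the couplings, and $\beta,\delta$ the strengths of inhibition. For all values of the other parameters, orbits with Gaussian initial data are chaotic once $g$ is large. If $\beta>1>\beta\delta$, the initial mean is nonzero, and $J_0/J$ and $gJ_0$ are large, the population means also oscillate forever. In this regime we locate the boundary between a stable limit cycle and oscillatory chaos:
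$$\log\log(gJ_0)=\big(Q_*(\beta,\delta)+o(1)\big)(J_0/J)^2,$$
with $Q_*$ explicit. On the chaotic side we construct a mean-field solution with an exactly periodic mean and aperiodic neurons. Finally, for weak disorder and a window of $\beta$ just below one, oscillatory chaos occurs already at $gJ$ of order $J_0/J$.

## 1. Introduction

Irregular single-neuron activity and collective rhythms are two basic modes of a neural circuit. Sompolinsky, Crisanti and Sommers (SCS) traced the first to random connectivity [2]. The second arises from feedback between excitatory (E) and inhibitory (I) populations, which adds a rank-two mean to the random couplings.

In dynamical mean-field theory (DMFT), a rank-one mean can sustain a nonzero *static* population activity together with chaos [3]. Martorell et al. [1] asked whether an E/I network can likewise sustain an *oscillating* population activity together with chaos. From stability calculations and simulations they concluded that the rhythm extinguishes the chaos. Their phase diagrams contain coherent oscillatory activity (COA) and persistent activity (PA), but no oscillatory chaotic phase.

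Related evidence comes from numerical and formal mean-field work. External periodic input coexists with chaos when weak and suppresses it when strong [4–6]. Irregular activity around a self-generated rhythm has been reported in discrete-time E/I networks [7] and in rank-two networks [3]. Oscillations induced by disorder or by adaptation are studied in [8, 9]. For the SCS model, DMFT predicts a Lyapunov exponent of order $\log g$ at high gain [2, 10], and recently the whole Lyapunov spectrum [11]. We know of no earlier proof that a self-generated rhythm coexists with chaos in these networks.

Here we prove coexistence in the model of [1] itself, and we find the asymptotic location of the missing phase boundary at weak disorder.

The mechanism has a simple heuristic description. A neuron whose input crosses threshold at speed $u$ converts a perturbation into a timing error proportional to $1/|u|$. Such crossings occur at a rate proportional to $|u|$. The mean squared amplification therefore contains $\int du/|u|$, which only the finite gain cuts off. A rhythm makes slow, *grazing* crossings rare, but it cannot eliminate them.

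Sec. 2 defines the model and Sec. 3 its thermodynamic limit. Sec. 4 states the results, Sec. 5 proves the main estimates on chaos, and Sec. 6 discusses their scope. The remaining proofs are in the appendices.

## 2. Model definition

The network has $N$ neurons in each population $a\in\{E,I\}$ and obeys
$$\dot X=-X+\tanh(g\mathcal WX),\qquad \mathcal W=\begin{pmatrix}W^{EE}&-\beta W^{EI}\\ W^{IE}&-\delta W^{II}\end{pmatrix}.$$
The blocks $W^{ab}$ have independent Gaussian entries of mean $J_0/N$ and variance $J^2/N$. All five parameters are positive. Set
$$\varepsilon=J/J_0,\qquad G=gJ_0,\qquad \mathcal N=(n_{ab})=\begin{pmatrix}1&-\beta\\1&-\delta\end{pmatrix}.$$
With $\langle\cdot\rangle$ denoting the average over a population, the dynamics become
$$\dot X_a=-X_a+\tanh(Gh_a),\qquad h_a=\sum_b n_{ab}\big(\langle X_b\rangle+\varepsilon U_{ab}X_b\big), \tag{1}$$
where the $U_{ab}$ have independent centered Gaussian entries of variance $1/N$.

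We write $\|Y\|^2=\langle Y^2\rangle$ and $\|X\|^2=\sum_a\|X_a\|^2$, and define
$$M_a=\langle X_a\rangle,\qquad \mu=\mathcal NM,\qquad p_a=\langle\tanh(Gh_a)\rangle,\qquad \psi(x)=G\,\mathrm{sech}^2(Gx).$$
Thus $\dot\mu=-\mu+\mathcal Np$.

The initial data are
$$X_a(0)=m_a+\sigma Z_a,\qquad \sigma>0,\quad m_a^2+\sigma^2<1, \tag{2}$$
with $Z$ standard Gaussian and independent of the couplings. Let $Z'$ be an independent copy of $Z$. We use two perturbations of the orbit, both with the same couplings:

- The *replica* $X^\theta$ starts from (2) with $Z$ replaced by $Z\cos\theta+Z'\sin\theta$.
- The *tangent vector* $V$ solves the linearization of (1) with $V(0)=Z'$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,\delta$.

## 3. Dynamical Mean-Field Description

We write DMFT as an ordinary differential equation. Similar representations of Gaussian matrices are used for infinitely wide networks [13, 14].

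Take a probability space generated by countably many independent standard Gaussians, and let $\mathcal G\subset L^2$ be their closed linear span. Let $U_{ab}:L^2\to\mathcal G$ be linear isometries with mutually orthogonal ranges. Elements of $\mathcal G$ orthogonal to all four ranges are called *fresh*. We take $Z,Z'$ fresh and read $\langle\cdot\rangle$ as expectation.

Equation (1) is then a globally Lipschitz equation on $H=L^2\times L^2$. It is $C^1$, because the $L^2$ and $L^4$ norms are equivalent on Gaussian variables. The inputs $h_E,h_I$ are independent Gaussian processes with means $\mu_a$ and covariances
$$\mathrm{Cov}\big(h_a(t),h_a(s)\big)=\varepsilon^2\sum_b n_{ab}^2\langle X_b(t)X_b(s)\rangle .$$
These are the DMFT equations of [1]. From (2), $\|X_a\|\le1$ and $\|\dot X_a\|\le2$ at all times.

**Proposition 1.** *For fixed parameters and times, the quantities $M(t)$, $\|X(t)-X(s)\|$, $\|X(t)-X^\theta(t)\|$ and $\|V(t)\|$ of the finite network converge in probability, as $N\to\infty$, to their values in $H$.*

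The proof is in Appendix A. It also shows that joint laws of orbits are invariant under orthogonal transformations of the fresh variables. In particular $(X,X^\theta)$ and $(X^\theta,X)$ have the same law, so replicas have identical population means. From now on, orbits are in $H$ unless finite $N$ is mentioned.

**Definition.** An orbit is *chaotic* if there are $d,\tau>0$ such that:

- **(C1)** $\Lambda:=\liminf_{t\to\infty}t^{-1}\log\|V(t)\|>0$.
- **(C2)** $\liminf_{t\to\infty}\|X(t)-X^\theta(t)\|\ge d$ for every $\theta\in(0,\pi/2]$.
- **(C3)** $\|X(t)-X(s)\|\ge d/4$ for all large $s$ and all $t\ge s+\tau$.

So the Lyapunov exponent is positive, arbitrarily close replicas separate by a fixed amount per neuron, and the microscopic state never recurs.

## 4. Phase Diagram at High Gain

### 4.1 No collective mode suppresses chaos at all gains

**Theorem 1.** *For all $\beta,\delta,J_0,J>0$, all initial data (2), and $gJ\ge e$,*
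$$\Lambda\ge-1+c\,e^{-(J_0/J)^2}\log(gJ).$$
*The orbit is chaotic whenever $\log(gJ)\ge Ce^{(J_0/J)^2}$.*

No assumption is made on the behaviour of the mean. To obtain coexistence, we need a rhythm that survives at arbitrarily high gain.

### 4.2 The boundary between coherent oscillations and oscillatory chaos

Assume
$$\beta>1>\beta\delta . \tag{3}$$
This region lies in the class S2 of [1], defined by $\delta<1$ and $(1+\delta)^2<4\beta$. As $\varepsilon\to0$ and $G\to\infty$, the mean follows the relay system
$$\dot\mu=-\mu+\mathcal Np,\qquad |p_a|\le1,\quad p_a\mu_a=|\mu_a|. \tag{4}$$
Appendix B shows that (4) has a cycle $\mu^*$ around the origin that attracts every nonzero point. Its period is
$$T_*=2\log\rho,\qquad \rho=\frac{(\beta+1)(1-\delta)}{(\beta-1)(1+\delta)}>1 .$$

**Proposition 2.** *Assume (3), and fix initial data (2) with $m\ne0$. For every $\eta>0$ there are $\varepsilon_0,G_0,t_0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $G\ge G_0$, then for every $t\ge t_0$ there is a phase $\vartheta$ such that*
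$$|\mu(t+s)-\mu^*(\vartheta+s)|+\|X(t+s)-M(t+s)\|\le\eta\qquad(0\le s\le1/\eta).$$
*This also holds in the finite network, simultaneously for all $t\ge t_0$, with probability tending to one as $N\to\infty$.*

The network is therefore synchronized and rhythmic forever. Whether it is also chaotic is decided by the constant
$$Q_*(\beta,\delta)=1-\max\left\{\frac{2}{1+\beta^2},\ \frac{(\beta+\delta)^2}{2\beta^2(1+\delta^2)}\right\}\in(0,1). \tag{5}$$

**Theorem 2.** *Assume (3), fix initial data (2) with $m\ne0$, and let $0<\kappa<Q_*$. For all sufficiently large $J_0/J$ and $gJ_0$, the mean oscillates as in Proposition 2 and the following hold.*

**(a)** *If $\log\log(gJ_0)\le(Q_*-\kappa)(J_0/J)^2$, the orbit converges exponentially in $H$ to a periodic orbit, and every solution of the linearized equation stays bounded.*

**(b)** *If $\log\log(gJ_0)\ge(Q_*+\kappa)(J_0/J)^2$, the orbit is chaotic.*

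**(c)** *Under the condition in (b), DMFT also has a solution for all $t\in\mathbb R$ whose law is invariant under a time shift $T>0$ and whose mean is nonconstant and $T$-periodic. This solution satisfies (C1), and (C3) for every $s$.*

Part (a) establishes the COA phase of [1] in this regime. Parts (b) and (c) establish the phase that was thought to be absent.

### 4.3 Oscillatory chaos near persistent activity

The gain in Theorem 2(b) is very large. Much less is needed when the rhythm is slow. With $Z$ a standard Gaussian, define
$$f(u,D)=1-\langle\tanh(G(u+DZ))\rangle,\qquad D_0=\varepsilon\sqrt{1+\beta^2},$$
$$\Psi(u)=u-(1-\beta)+f(u,D_0),\qquad \Psi_0=\min_{u\ge0}\Psi(u).$$
Near $M=(1,1)$ one has approximately $\dot\mu_E=-\Psi(\mu_E)$. So $\Psi_0$ measures, to leading order, the distance from the saddle-node at which PA appears.

**Theorem 3.** *Fix $\delta\in(0,1)$ and initial data (2) with $m_E>m_I>0$. There are $L,\varepsilon_0>0$ such that the orbit is chaotic whenever*
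$$\varepsilon\le\varepsilon_0,\qquad \tfrac12\le\beta\le1,\qquad gJ\ge L\,J_0/J,\qquad \varepsilon^{5/2}\le\Psi_0\le1/G .$$
*Moreover $M(t)$ comes alternately within $o(1)$ of $(1,1)$ and $(-1,-1)$ forever, where $o(1)\to0$ with $\varepsilon$. Each half-cycle lasts a time of order $(\varepsilon/\Psi_0)^{1/2}(\log(1/\varepsilon))^{-1/4}$.*

These conditions can be met. For small $\varepsilon$, the number $\Psi_0$ is continuous in $\beta$, negative at $\beta=1/2$, and at least of order $\varepsilon$ at $\beta=1$. Hence each gain with $L\varepsilon^{-2}\le G<\varepsilon^{-5/2}$ has an interval of admissible $\beta$.

## 5. Characterization of Chaos

### 5.1 A criterion valid for any mean trajectory

We use the two-replica method [12], without assuming stationarity. For a time interval $A$, put
$$k_a(s,t)=\langle\psi(h_a(s))\psi(h_a(t))\rangle,\qquad R(A)=\varepsilon^2\min(1,\beta,\delta)^2\sum_a\iint_{A\times A}k_a .$$

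**Proposition 3.** *For $s<t$,*
$$\|V(t)\|^2\ge e^{-2(t-s)}\big(1+R([s,t])\big)\|V(s)\|^2. \tag{6}$$
*Suppose that every sufficiently late interval of length $\ell$ contains non-overlapping intervals $A_j$ with $\prod_j(1+R(A_j))\ge5e^{2\ell}$. Then the orbit is chaotic, with $d,\tau$ depending only on $\beta,\delta,\varepsilon,G,\ell$.*

*Proof.* Let $X,X'$ be two orbits with exchangeable joint law. Put $v=X-X'$, and suppose that $v(0)$ is fresh. Then $v(0)$ is centered and independent of all inputs.

Fix times $u,w$. Let $F(x)=\langle\tanh(GY_1)\tanh(GY_2)\rangle$, where the Gaussian pair $Y$ has the marginals of $(h_a(u),h_a(w))$ and covariance $x$. Gaussian integration by parts (Price's theorem) gives $F'(x)=\langle\psi(Y_1)\psi(Y_2)\rangle\ge0$ and $|F''|\le G^4$.

Put $x_1=\mathrm{Cov}(h_a(u),h_a(w))$ and $x_0=\mathrm{Cov}(h_a(u),h'_a(w))$. By exchangeability, the two-time second moment of $\tanh(Gh_a)-\tanh(Gh_a')$ is $2(F(x_1)-F(x_0))$. Also
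$$2(x_1-x_0)=\varepsilon^2\sum_bn_{ab}^2\langle v_b(u)v_b(w)\rangle .$$
Hence $\Gamma_a(t,s)=e^{t+s}\langle v_a(t)v_a(s)\rangle$ satisfies
$$\Gamma_a(t,s)=\Gamma_a(0,0)+\varepsilon^2\int_0^t\!\!\int_0^s\tilde k_a(u,w)\sum_bn_{ab}^2\Gamma_b(u,w)\,dw\,du .$$
Here $\tilde k_a\ge0$ is the average of $F'$ between $x_0$ and $x_1$, so
$$|\tilde k_a(u,w)-k_a(u,w)|\le C\varepsilon^2G^4\|v(u)\|\|v(w)\|. \tag{7}$$

Iterating this Volterra equation shows that $\Gamma_a\ge0$. Therefore $\Gamma_a$ is nondecreasing in each variable. Keeping only the square $[s,t]^2$ in $\Gamma_a(t,t)-\Gamma_a(s,s)$ and summing over $a$ gives (6) for $v$, with $\tilde k$ in place of $k$. Applying this to the initial data $X(0)\pm\theta Z'$ and letting $\theta\to0$ proves (6).

Under the product hypothesis, (6) gives $\|V(t+\ell)\|^2\ge5\|V(t)\|^2$ for large $t$. This proves (C1).

Now take $X'=X^\theta$. By (7), there is $d_0>0$, independent of $\theta$ and $t$, such that the product formed with $\tilde k$ is at least $4e^{2\ell}$ if $\|v\|\le d_0$ on $[t,t+\ell]$. In that case $\|v\|$ doubles. Otherwise $\|v(t+\ell)\|\ge d:=e^{-\ell}d_0$, because $e^t\|v(t)\|$ is nondecreasing. So for large $t$,
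$$\|v(t+\ell)\|\ge\min\{2\|v(t)\|,d\}. \tag{8}$$
This proves (C2).

For large $s$ we have $\|X(s)-X^{\pi/2}(s)\|\ge d$. By continuity there is a $\theta$ with $\|v(s)\|=d/2$. By (8) and monotonicity of $e^t\|v(t)\|$, we get $\|v(t)\|\ge d$ for all $t\ge s+\tau$, where $\tau$ depends only on $\ell$. Since $X$ and $X^\theta$ have the same law,
$$d\le\|v(t)\|\le2\|X(t)-X(s)\|+d/2 .$$
This is (C3). ∎

### 5.2 The logarithmic divergence

Define the *cost* of a Gaussian vector as the least $K$ such that every linear combination of its entries satisfies $(\text{mean})^2\le2K\cdot\text{variance}$. For mean $y$ and invertible covariance $\Sigma$, the cost is $\frac12y^T\Sigma^{-1}y$. Invertible linear maps preserve it.

**Lemma 1.** *Let $gJ\ge1$. Suppose that, for one population $a$, the pair $(h_a(s),h_a(t))$ has cost at most $K$ for all $s<t$ in $A$. Then*
$$R(A)\ge c\,e^{-K}|A|\log\big(1+gJ|A|/2\big).$$

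*Proof.* We use the standard Cameron–Martin shift inequality. Write the pair as $\Sigma^{1/2}(Z+w)$, with $Z$ standard Gaussian and $|w|^2\le2K$. For any even $F\ge0$,
$$\langle F(Z+w)\rangle=e^{-|w|^2/2}\langle F(Z)\cosh(w\cdot Z)\rangle\ge e^{-K}\langle F(Z)\rangle .$$
So $k_a\ge e^{-K}\langle\psi(Y_1)\psi(Y_2)\rangle$, where $Y$ is the centered pair.

We have $\|Y_1\|\le C\varepsilon$ and $\|Y_2-Y_1\|\le C\varepsilon|t-s|$. Šidák's inequality [15] states that, for centered jointly Gaussian variables, the probability that each lies in a symmetric interval is at least the product of the separate probabilities. Thus $|Y_1|$ and $|Y_2-Y_1|$ are both at most $1/G$ with probability at least $c/[gJ(1+gJ|t-s|)]$. On this event $\psi(Y_1)\psi(Y_2)\ge cG^2$. Therefore
$$\varepsilon^2k_a(s,t)\ge\frac{c\,e^{-K}}{|t-s|+1/(gJ)},$$
and integration gives the claim. ∎

*Proof of Theorem 1.* Any linear combination of values of $h_a$ has the form $\sum_bn_{ab}(\langle Y_b\rangle+\varepsilon U_{ab}Y_b)$. Its squared mean is at most $2\sum_bn_{ab}^2\|Y_b\|^2$, which is $2\varepsilon^{-2}$ times its variance. So Lemma 1 always applies with $K=\varepsilon^{-2}$.

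Intervals of length $1/\log(gJ)$ then have $R\ge ce^{-K}$, and iterating (6) gives the bound on $\Lambda$. Unit intervals have $R\ge ce^{-K}\log(gJ)$, and Proposition 3 with $\ell=1$ gives the second claim. ∎

### 5.3 The cost of grazing during the rhythm

Assume (3). Call a state *$\eta$-close* if $\mu$ is within $\eta$ of the relay cycle and $\|X-M\|\le\eta$. For $0<t-s\le\eta$, consider
$$Y=\Big(h_a(s),\ \frac{e^th_a(t)-e^sh_a(s)}{e^t-e^s}\Big). \tag{9}$$
This vector has the same cost as $(h_a(s),h_a(t))$.

**Lemma 2.** *As $\eta,\varepsilon,1/G\to0$, the following hold uniformly along $\eta$-close orbits.*

*(i) The mean of $Y$ is bounded, its covariance has eigenvalues in $[c\varepsilon^2,C\varepsilon^2]$, and its cost is at least $(Q_*-o(1))\varepsilon^{-2}$.*

*(ii) If also $G\varepsilon^2\to\infty$, each turn of the mean contains an interval of length $\varepsilon^3$ on which, for one $a$, the cost is at most $(Q_*+o(1))\varepsilon^{-2}$.*

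*Proof.* Let $F_b=(e^tX_b(t)-e^sX_b(s))/(e^t-e^s)$. This is a weighted time average of $\tanh(Gh_b)$, so $|F_b|\le1$. In this proof write $p_b=\langle F_b\rangle$, $w_b=\mathrm{Var}\,F_b$ and $M=M(s)$.

By the saturation bound (B.1), the triple $(M,p,w)$ is within $o(1)$ of the compact set $\mathcal T$ defined by
$$\mu=\mathcal NM\text{ lies on the cycle},\qquad p_b\mu_b=|\mu_b|,\qquad 0\le w_b\le1-p_b^2 .$$
Put $\beta_E=\beta$, $\beta_I=\delta$, $W=w_E+\beta_a^2w_I$, and
$$B=\begin{pmatrix}M_E&-\beta_aM_I&0\\ p_E&-\beta_ap_I&\sqrt W\end{pmatrix}.$$
Then $Y$ has mean $B(1,1,0)^T$ and covariance $\varepsilon^2(BB^T+O(\eta))$.

The matrix $B$ has rank two on $\mathcal T$. Indeed, $\omega=M_Ep_I-M_Ip_E$ satisfies
$$(\beta-\delta)\omega=\det(\mu,\mathcal Np)\ge(1-\delta)|\mu_E|+(\beta-1)|\mu_I|>0 .$$
This proves the eigenvalue bounds. It also shows that $\varepsilon^2$ times the cost is $Q+o(1)$, where $2Q$ is the squared length of the projection of $(1,1,0)$ onto the row space of $B$. Using the cross product of the rows,
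$$Q=1-\frac{W(M_E+\beta_aM_I)^2}{2\,[\,W(M_E^2+\beta_a^2M_I^2)+\beta_a^2\omega^2\,]} .$$

We minimize $Q$ over $\mathcal T$. Off the axes $W=0$ and $Q=1$. On the axes we use the invariance of $Q$ under $(M,p)\mapsto-(M,p)$ and under scaling of $M$.

- **Case $\mu_E=0$.** Take $M=(\beta,1)$ and $p_I=1$. Then $W\le1-p_E^2$ and $\omega^2=(\beta-p_E)^2\ge(\beta^2-1)W$. Hence
$$1-Q\le\frac{(\beta+\beta_a)^2}{2\beta^2(1+\beta_a^2)},$$
with equality at $p_E=1/\beta$, $w_E=1-p_E^2$.
- **Case $\mu_I=0$.** Take $M=(\delta,1)$ and $p_E=-1$. Then $W\le\beta_a^2(1-p_I^2)$ and $\omega^2=(1+\delta p_I)^2\ge(1-\delta^2)(1-p_I^2)$. Hence
$$1-Q\le\frac{(\delta+\beta_a)^2}{2(1+\beta_a^2)}.$$

Since $\beta\delta<1$, the second bound for either population is smaller than the first bound for the other. The minimum over $\mathcal T$ and $a$ is therefore (5). This proves (i).

For (ii), in each turn $\mu_E$ changes sign while $\mu_I>0$. During this crossing there is a time $t_1$ at which $\langle\tanh(Gh_E)\rangle=1/\beta$, and (B.1) forces $\mu_E(t_1)=o(1)$.

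The density of $h_b(t_1)$ is at most $C/\varepsilon$, and $\|h_b(t)-h_b(t_1)\|\le C\varepsilon^3$ for $t\in[t_1,t_1+\varepsilon^3]$. So, outside an event of probability $C\varepsilon$, $h_b(t)$ has the sign of $h_b(t_1)$ and modulus at least $\varepsilon^2$. Since $G\varepsilon^2\to\infty$, we get $\|F_b-\mathrm{sgn}\,h_b(t_1)\|=o(1)$ on this interval. The triple is thus within $o(1)$ of the equality case above. ∎

*Proof of Theorem 2(b).* Let $\ell=2T_*$. By Proposition 2 and Lemmas 1 and 2(ii), every late interval $A$ of length $\ell$ has
$$R(A)\ge c\,\varepsilon^3e^{-(Q_*+\kappa/2)/\varepsilon^2}\log(1+G\varepsilon^4/2).$$
Since $\log G\ge e^{(Q_*+\kappa)/\varepsilon^2}$, this exceeds $6e^{2\ell}$ for small $\varepsilon$. Proposition 3 applies. ∎

## 6. Discussion and Conclusions

The E/I network of [1] has a phase in which the population means oscillate and the neurons are chaotic. Suppression of chaos by the rhythm is real, as Theorem 2(a) shows, but it holds only over a limited range of gains. That range is doubly exponential in $(J_0/J)^2$ under (3), so simulations can easily miss its end. Theorem 3 suggests a better place to look, namely the slow oscillations next to persistent activity.

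The results have the following limits.

- All statements about chaos take $N\to\infty$ before $t\to\infty$. Only the rhythm of Proposition 2 is controlled for all times at fixed $N$.
- The separation $d$ does not depend on $N$, but it may be very small.
- Exact periodicity of the mean in the chaotic phase is proved for the solution of Theorem 2(c). We do not prove that orbits from (2) converge to that solution.
- At the point $(\beta,\delta)=(0.5,0.25)$ simulated in [1], Theorem 1 shows that any oscillation surviving at sufficiently high gain is chaotic. We do not prove that one survives there.

The transition from asynchronous chaos to oscillations at moderate gain remains open.

## Appendix A. The thermodynamic limit

We use the following case of Yang's master theorem [13, Theorem 5.4]. Start from vectors with i.i.d. Gaussian coordinates. Finitely many times, either apply a fixed polynomially bounded function coordinatewise to earlier vectors, or multiply an earlier vector by one of the matrices $U_{ab}$. Then empirical averages of polynomially bounded functions of these vectors converge almost surely to Gaussian expectations. In the limit, $U_{ab}Y$ and $U_{ab}Y'$ are centered with covariance $\langle YY'\rangle$, independently of the other matrices and of the starting vectors. The limit is thus the same recursion run in $L^2$.

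*Proof of Proposition 1.* The linearized equation is
$$\dot V_a=-V_a+\psi(h_a)\zeta_a,\qquad \zeta_a=\sum_bn_{ab}\big(\langle V_b\rangle+\varepsilon U_{ab}V_b\big). \tag{A.1}$$
Run the Euler scheme with step $\Delta$ for $(X,X^\theta,V)$ in $H$. Run it also at finite $N$, replacing each population average by its value in $H$. The master theorem applies to this recursion. In particular, the replacement introduces errors that vanish as $N\to\infty$.

With probability tending to one, all $U_{ab}$ have operator norm at most $3$. The Lipschitz constant of (1) is then bounded independently of $N$. On a fixed time interval, the error of the scheme for $X$ and $X^\theta$ is $O(\Delta)+o(1)$.

For $V$ there is one additional term. With hats denoting the scheme,
$$\|(\psi(h)-\psi(\hat h))\hat\zeta\|\le C_G\|h-\hat h\|^{1/2}\langle\hat\zeta^4\rangle^{1/4}.$$
The average $\langle\hat\zeta^4\rangle$ converges to a Gaussian fourth moment, which is bounded uniformly in $\Delta$. Gronwall's inequality gives an error $O(\Delta^{1/2})+o(1)$. The same estimates hold in $H$. Let $N\to\infty$ and then $\Delta\to0$. ∎

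*Invariance in law.* Consider Picard iteration for several orbits whose initial data are given functions of fresh variables. Each iterate is a prescribed function of the fresh variables and of the images under the $U_{ab}$ of earlier iterates. These images are jointly Gaussian and independent of the fresh variables. Their covariances are determined by the joint law of the earlier iterates. By induction, the joint law of the orbits is unchanged by orthogonal transformations of the fresh variables.

The same induction applies to orbits with a common past, provided the past activities are functions of their own images under the $U_{ab}$ and of fresh variables that the transformation fixes. One includes those images in the Gaussian family from the start.

## Appendix B. The collective rhythm

Under (3), solutions of (4) cross the axes transversally away from the origin:
$$\dot\mu_E\,\mathrm{sgn}\,\mu_I\le1-\beta<0\ \text{ at }\mu_E=0,\qquad \dot\mu_I\,\mathrm{sgn}\,\mu_E\ge1-\delta>0\ \text{ at }\mu_I=0 .$$
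In each quadrant $\mu$ relaxes exponentially toward a constant point, so the return map is fractional linear, as in [16].

From $(u,0)$ with $u>0$, the solution reaches $\big(0,(1-\delta)u/(\beta-1+u)\big)$ and then $(-u',0)$, where
$$u'=\frac{(1+\beta)(1-\delta)u}{(1+\delta)(\beta-1)+2u}.$$
This takes time $\log\big(1+2u/((1+\delta)(\beta-1))\big)$. The map has the fixed point $u_*=1-\beta\delta$, with multiplier $1/\rho$, and this point attracts $(0,\infty)$. Hence nonzero solutions are unique and global, and a cycle of period $2\log\rho$ attracts compact subsets of $\mathbb R^2\setminus\{0\}$ uniformly.

*Proof of Proposition 2.* We have $\|h_a-\mu_a\|\le C\varepsilon$ at all times. At finite $N$ this holds on the event that $\|U_{ab}\|\le3$ and $\|X_a(0)\|\le1$, whose probability tends to one. Chebyshev's inequality gives
$$\big\langle|\tanh(Gh_a)-\mathrm{sgn}\,\mu_a|\big\rangle\le2e^{-G|\mu_a|}+C\varepsilon^2/\mu_a^2 . \tag{B.1}$$
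By Arzelà–Ascoli and weak compactness of $p$, every limit of mean trajectories as $\varepsilon,1/G\to0$ solves (4). By uniqueness, $\mu$ approaches the relay solution uniformly on bounded time intervals, and uniformly over starting points in compact subsets of $\mathbb R^2\setminus\{0\}$.

Fix a small $\eta'$. Choose $t_0$ so that relay solutions starting near $\mathcal Nm$, or within $\eta'$ of the cycle, are within $\eta'/2$ of the cycle after time $t_0$. Comparison on the intervals $[jt_0,(j+2)t_0]$ shows inductively that $\mu$ stays within $\eta'$ of the cycle after $t_0$. One more comparison, over time $1/\eta$, gives the claim about $\mu$.

Finally,
$$\|X_a(t)-M_a(t)\|\le e^{-t}\|X_a(0)-M_a(0)\|+\int_0^te^{s-t}\|\tanh(Gh_a)-\mathrm{sgn}\,\mu_a\|\,ds. \tag{B.2}$$
The integral is uniformly $o(1)$ by (B.1) and transversality. Enlarging $t_0$ completes the proof. ∎

## Appendix C. Stability of coherent oscillations

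Here we prove Theorem 2(a). Constants may also depend on $\kappa$.

**Lemma 3.** *Under the condition of Theorem 2(a), there are $\eta_0,C$ such that the following holds for small $\varepsilon$ and $1/G$. If an orbit is $\eta_0$-close on an interval $A$ with $|A|\le2T_*$, then every continuous path $\zeta$ in $\mathbb R\oplus\mathcal G$ satisfies*
$$\Big\|\int_A\psi(h_a)|\zeta|\,dt\Big\|\le C\sup_A\|\zeta\| .$$

*Proof.* Drop the index $a$. By subdividing and scaling, assume $|A|\le\eta_0$ and $\sup\|\zeta\|=1$.

For a nondegenerate Gaussian vector $Y$, let $|Y|_*$ be the length of its centered, whitened version. Gaussian regression and Cauchy–Schwarz give
$$\big\langle|\zeta(s)\zeta(t)|\ \big|\ Y\big\rangle\le1+|Y|_*^2. \tag{C.1}$$

We first show that
$$\int_A\big\langle Ge^{-G|h(s)|}(1+|h(s)|_*^2)\big\rangle ds\le C. \tag{C.2}$$
The density of $h(s)$ at $x$, multiplied by the weight $1+|h(s)|_*^2$, is at most $C\varepsilon^{-1}e^{-c(x-\mu(s))^2/\varepsilon^2}$. By transversality there is a fixed $r>0$ such that, for small $\eta_0$, either $|\mu|\ge2r$ on $A$, or $\mu$ is monotone on $A$ with speed at least $r$. In both cases the time integral of the weighted density is bounded for $|x|\le r$. Since $\int Ge^{-G|x|}dx=2$, these values of $x$ contribute at most $C$. The remaining values contribute at most $2Ge^{-Gr}\le C$.

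It remains to bound the integral of $\langle\psi(h(s))\psi(h(t))|\zeta(s)\zeta(t)|\rangle$ over $s<t$. Fix a small $\alpha>0$ and split the expectation into two parts.

*Fast crossings:* $|h(s)|+|h(t)|\ge\alpha(t-s)$. Since $\psi(x)\le4Ge^{-2G|x|}$,
$$\psi(h(s))\psi(h(t))\le16G^2e^{-G|h(s)|}e^{-\alpha G(t-s)} .$$
Apply (C.1) with $Y=h(s)$, integrate over $t$, and use (C.2). The contribution is at most $C/\alpha$.

*Grazing crossings:* the complementary event. Here the vector (9) has length at most $3\alpha$. For small $\alpha$ and $\eta_0$, Lemma 2(i) gives
$$(2Q_*-\kappa)\varepsilon^{-2}\le|Y|_*^2\le C\varepsilon^{-2}.$$
The map $(h(s),h(t))\mapsto Y$ has Jacobian at most $2/(t-s)$. On this event, the density of $(h(s),h(t))$ times the weight in (C.1) is therefore at most
$$C\varepsilon^{-4}e^{-(Q_*-\kappa/2)/\varepsilon^2}/(t-s).$$
The Lebesgue integral of $\psi\otimes\psi$ over the event is at most $C\min\{1,G^2(t-s)^2\}$. The total contribution is at most
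$$C\varepsilon^{-4}e^{-(Q_*-\kappa/2)/\varepsilon^2}(1+\log G),$$
which is bounded because $\log G\le e^{(Q_*-\kappa)/\varepsilon^2}$. ∎

*The return map.* For $\eta\ll\eta_0$, consider the closed convex set
$$\mathcal K=\{X\in H:\ \mu_I=0,\ |\mu_E-u_*|\le\eta,\ \|X-M\|\le\eta\}.$$
Since $|M_a|<1$ on the cycle, $\|X_a\|\le1$ on $\mathcal K$. For small $\varepsilon$ and $1/G$, Appendix B and (B.2) show that the return map $P$ after one turn sends $\mathcal K$ into itself through $\eta_0$-close states. The return time $T$ is $C^1$ by transversality, and $T=T_*+o(1)$. Here $o(1)$ refers to $\eta,\varepsilon,1/G\to0$. We show that $P$ is a contraction.

Let $V$ be any solution of (A.1), and set $\nu=\mathcal N\langle V\rangle$. Assume $\nu_I(0)=0$, and put
$$y_1=|\nu_E(0)|,\qquad y_2=\|V(0)-\langle V(0)\rangle\|,\qquad S=\sup_{[0,T]}\|V\|,\qquad \gamma_a=\langle\psi(h_a)\rangle .$$
We have $\|\zeta_a-\nu_a\|\le C\varepsilon S$. Lemma 3 gives $\int_0^T\gamma_a\le C$ and
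$$\dot\nu=\big(-1+\mathcal N\,\mathrm{diag}(\gamma)\big)\nu+\mathrm{err},\qquad\int_0^T|\mathrm{err}|\le C\varepsilon S. \tag{C.3}$$
By Gronwall's inequality and Lemma 3 again,
$$|\nu(t)|+\|V(t)-e^{-t}V(0)\|\le C(y_1+\varepsilon S).$$
For small $\varepsilon$ this implies $S\le C(y_1+y_2)$. The right side is then at most $C(y_1+\varepsilon y_2)$.

The derivative of the return map is $DP\,V(0)=V(T)-\dot X(T)\nu_I(T)/\dot\mu_I(T)$. On $\mathcal K$ we have $p_I=0$, so $\dot\mu_I=1+o(1)$. Let $y_1',y_2'$ be the two components of $DP\,V(0)$, defined as above. Since $e^{-T_*}=\rho^{-2}$,
$$y_2'\le(\rho^{-2}+o(1))y_2+Cy_1. \tag{C.4}$$

To estimate $y_1'$, note that $\dot X$ also solves (A.1). So $\dot\mu$ satisfies (C.3), with integrated error $O(\varepsilon)$. Liouville's formula for $\Omega=\det(\dot\mu,\nu)$ gives
$$\Omega(T)=\Omega(0)\exp\Big(-2T+\int_0^T(\gamma_E-\delta\gamma_I)\Big)+O\big(\varepsilon(y_1+y_2)\big).$$

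We now evaluate the integral. For fixed $r>0$, we have $\gamma_a=o(1)$ wherever $|\mu_a|\ge r$, by the Gaussian tail of $h_a$ and the decay of $\psi$. By Lemma 3, $\dot p_a=\gamma_a\dot\mu_a$ up to an error with integral $O(\varepsilon)$. While $|\mu_E|\le r$, we have $\dot\mu_E=p_E\mp\beta+O(r)+o(1)$. While $|\mu_I|\le r$, we have $\dot\mu_I=\pm1-\delta p_I+O(r)+o(1)$. Letting $r\to0$ last, each crossing contributes
$$\int\gamma_E\to\int_{-1}^1\frac{dp}{\beta-p}=\log\frac{\beta+1}{\beta-1},\qquad \delta\int\gamma_I\to\int_{-1}^1\frac{\delta\,dp}{1-\delta p}=\log\frac{1+\delta}{1-\delta}.$$
Each population crosses twice per turn, counting the two half-crossings at the endpoints as one. The exponential therefore tends to $\rho^{-4}\rho^2$. Since $|\Omega(0)|=(1+o(1))y_1$ and $|\Omega(T)|=(1+o(1))y_1'$,
$$y_1'\le(\rho^{-2}+o(1))y_1+C\varepsilon y_2. \tag{C.5}$$

By (C.4) and (C.5), $P$ contracts $\mathcal K$ in the norm $y_1+\sqrt\varepsilon\,y_2$. Its fixed point gives an exponentially attracting periodic orbit, and the orbit from (2) enters $\mathcal K$ by Proposition 2.

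Every tangent vector there is a multiple of $\dot X$ plus a vector tangent to the section. The first part stays bounded. The second decays geometrically under $DP$ and produces summable changes in the return times. So all tangent vectors stay bounded. ∎

## Appendix D. A chaotic solution with periodic mean

To prove Theorem 2(c), we construct solutions with a small random kick in every cycle. We then remove the kicks, using the uniformity of $d$ and $\tau$ in Proposition 3.

Let $\mathcal P$ be the set of pairs $(S_E,S_I)$ of positive semidefinite kernels on $\mathbb R^2$ that satisfy $S_b(t+1,s+1)=S_b(t,s)$ and $S_b(t,t)\le1$, and are $4T_*$-Lipschitz in each variable. For a small fixed $\eta$, the set
$$\mathcal B=[u_*-\eta,u_*+\eta]\times[T_*/2,2T_*]\times\mathcal P$$
is convex, and compact for locally uniform convergence.

Fix a kick size $\varsigma\in[0,1]$. Given $(u,T,S)\in\mathcal B$, define a new point in three steps.

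1. With independent standard Gaussians $Z_{b,j}$, put $\chi_b(t)=\varsigma\sum_{jT\le t}e^{jT-t}Z_{b,j}$. Take centered Gaussian processes $\xi_{ab}$, independent of each other and of the $Z_{b,j}$, with covariance
$$C_b(t,s)=S_b(t/T,s/T)+\langle\chi_b(t)\chi_b(s)\rangle .$$
Set $\xi_a=\varepsilon\sum_bn_{ab}\xi_{ab}$.
2. Solve $\dot\mu=-\mu+\mathcal Np$, with $p_a=\langle\tanh(G(\mu_a+\xi_a))\rangle$, from $(u,0)$. After one turn it reaches a point $(u',0)$ at a time $T'$.
3. Extend $\bar\mu(t)=\mu(tT'/T)$ periodically from $[0,T)$, and put
$$Y_a(t)=\int_{-\infty}^te^{s-t}\tanh\big(G(\bar\mu_a(s)+\xi_a(s))\big)ds,\qquad S_a'(t,s)=\langle Y_a(Tt)Y_a(Ts)\rangle .$$

The bound (B.1) holds in step 2, so Appendix B places $(u',T')$ in the required intervals. Since $|Y_a|\le1$ and $|\dot Y_a|\le2$, we also have $S'\in\mathcal P$. Transversality and dominated convergence show that the map is continuous, jointly with $\varsigma$. By the Schauder–Tychonoff theorem it has a fixed point.

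At a fixed point, $X=Y+\chi$ has second moments $C_b$. Also $\mathcal N\langle X\rangle=\bar\mu$, since both are bounded solutions of the same linear equation. The rule $U_{ab}X_b(t)=\xi_{ab}(t)$ is isometric. After adjoining further independent Gaussians, it extends to isometries as in Sec. 3, with the $Z_{b,j}$ and $Z'$ fresh. So $X$ solves (1), apart from kicks $\varsigma Z_j$ at the times $jT$. Its law is $T$-periodic.

Along a sequence $\varsigma\to0$, the fixed points converge to a fixed point with $\varsigma=0$. This is a DMFT solution with nonconstant periodic mean. By Appendix B and (B.2), it is $o(1)$-close to the cycle at all times. The proof of Theorem 2(b) gives $R(A)\ge6e^{2\ell}$ for every interval of length $\ell=2T_*$, and (6) gives (C1).

By bounded convergence and periodicity, the kicked solutions in the sequence satisfy $R(A)\ge5e^{2\ell}$ for all such intervals once $\varsigma$ is small. Define their replicas by rotating only the kick $Z_0$ toward $Z'$. The replicas are exchangeable by Appendix A, and later kicks cancel in their difference. The proof of Proposition 3 therefore applies unchanged.

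It yields (C3) with $d,\tau$ independent of $\varsigma$, first for large $s$ and then for all $s$ by periodicity. The inequality passes to the limit $\varsigma\to0$. ∎

## Appendix E. The slow rhythm

Here we prove Theorem 3. Constants depend on $\delta$ and the initial data, but not on $\beta$ or on $L\ge1$. Note that $G\ge L\varepsilon^{-2}$.

*The shape of $\Psi$.* The function $\tanh(G\,\cdot)$ is the sign function smoothed by a logistic variable of size $1/G\le\varepsilon^2$. Let $\varphi,\Phi$ be the standard Gaussian density and distribution function. For $D\asymp\varepsilon$ and $0\le z=u/D\le\log(1/\varepsilon)$, we then have
$$f\sim2\Phi(-z),\qquad-\partial_uf\sim2\varphi(z)/D,\qquad D\,\partial_Df=D^2\partial_u^2f\le C(1+z)\varphi(z).$$
The last bound is sharp up to a constant for $z\ge1$. Moreover $\partial_u^2f\ge0$ for all $u\ge0$ and $D>0$, since a convolution of symmetric unimodal densities is unimodal.

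So $\Psi$ is convex on $u\ge0$. Its minimizer $\hat u=D_0\hat z$ satisfies $\varphi(\hat z)\asymp\varepsilon$ and $\hat z\sim\sqrt{2\log(1/\varepsilon)}$. Put $\lambda=\varepsilon/\hat z$. Then $f(\hat u,D_0)\asymp\lambda$, so $1-\beta=\hat u+O(\lambda)$. Also
$$\Psi(u)\asymp\Psi_0+(u-\hat u)^2/\lambda\qquad(|u-\hat u|\le\lambda).$$
Outside this range, convexity gives $\Psi\ge c|u-\hat u|$. The definition of $\Psi$ then gives $\Psi\ge cf(u,D_0)$ on $[0,\hat u-\lambda]$.

Call $\{\Psi\le2\Psi_0\}$ the *core*, and let $\Theta=(\lambda/\Psi_0)^{1/2}\ge\varepsilon^{-1/3}$. The integral of $1/\Psi$ over $[0,2]$ is of order $\Theta$. So is its integral over the part of the core above $\hat u$.

*Saturation of the inhibitory population.* Start the clock when $\mu_E,\mu_I\ge c$, and follow the orbit while $\mu_E\ge0$. Let $D\le D_0$ be the standard deviation of $h_E$. Then
$$\dot\mu_E=-\Psi(\mu_E)+\mathcal E,\qquad \mathcal E=f(\mu_E,D_0)-f(\mu_E,D)+\beta(1-p_I)\ge0 .$$
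Hence the orbit spends time at least $c\Theta$ in the core before it can reach $\hat u$.

Until it reaches $\hat u$, we have $p_E\ge1-C\lambda$, which keeps $\mu_I\ge c$. Gaussian tails give $\|1-X_I\|\le2e^{-t}+e^{-c/\varepsilon^2}$. The identity $\mu_I=\mu_E+(\beta-\delta)M_I$ then maintains these bounds as long as $\mu_E\ge0$.

After time $t_1=20\log(1/\varepsilon)$, we therefore have $X_I=1$, $\dot X_I=0$, $|X_E|\le1$ and $|\dot X_E|\le2$, up to $L^2$ errors $O(\varepsilon^{20})$. We omit these errors, since they are absorbed in every estimate below.

*A first bound on $\mathcal E$.* Put $q=1-\|X_E\|^2$. Then
$$q\le2(1-M_E)=2(1-\beta-\mu_E)\le2(\hat u-\mu_E)+C\lambda .$$
Since $D=D_0(1-O(q))$,
$$\mathcal E\le C(1+z)\varphi(z)\,q,\qquad z=\mu_E/D_0. \tag{E.1}$$
For $\mu_E\ge\hat u-\lambda$, this is at most $C_1\varepsilon^2$, where we take $C_1\ge1$. For smaller $\mu_E$, it is at most $C\varepsilon\hat z^3f(\mu_E,D_0)\le\Psi/2$.

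So $\dot\mu_E\le-\Psi/2$ outside the interval $\mathcal Z=\{\Psi\le2C_1\varepsilon^2\}$, which contains the core. After $t_1$, the orbit visits $\mathcal Z$ during a single time interval.

*A better bound inside $\mathcal Z$.* In $\mathcal Z$, the density of $h_E$ is of order one on $[-1/G,1/G]$, and
$$|\dot\mu_E|\le C\varepsilon^2,\qquad\langle\psi(h_E)\rangle\le C,\qquad\langle\psi(h_E)|h_E-\mu_E|\rangle\le C\varepsilon\hat z .$$
Let $r=\langle|\dot X_E|\rangle$, so that $\|\dot X_E\|^2\le2r$ and $|\langle X_E\dot X_E\rangle|\le r$. Given $h_E$, the variable $\dot h_E$ is Gaussian with mean $\dot\mu_E+O(r)(h_E-\mu_E)$ and variance at most $2\varepsilon^2r$. From $\ddot X_E=-\dot X_E+\psi(h_E)\dot h_E$ we obtain, almost everywhere,
$$\dot r\le-r+C\big(\varepsilon^2+\varepsilon\sqrt r+\varepsilon\hat zr\big)\le-r/2+C\varepsilon^2 .$$
After a further time $t_1$ in $\mathcal Z$, we have $r\le C\varepsilon^2$. Since $X_E=\tanh(Gh_E)-\dot X_E$,
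$$q\le\langle\psi(h_E)\rangle/G+2r\le C\varepsilon^2 .$$
Now (E.1) gives $\mathcal E\le C\varepsilon^3\hat z\le\Psi_0/2$.

Thus $\dot\mu_E\le-\Psi/2$ outside two time intervals of length $t_1\ll\Theta$. The orbit reaches $\mu_E=0$ within time $C\Theta$. On the way it spends at least $c\Theta$ non-overlapping unit intervals in the core with $r\le C\varepsilon^2$.

*Repetition.* At $\mu_E=0$ we have $\mu_I=1-\delta+o(1)$. Since $p_E\le0$ for $\mu_E\le0$, the mean enters the second quadrant at a speed bounded below. By the comparison in Appendix B, it follows the relay solution with $\beta=1$. It crosses $\mu_I=0$ near $\mu_E=\delta-1$, and after a bounded time satisfies $\mu_E,\mu_I\le-c$.

Equation (1) is odd, so the argument repeats forever. This proves the statements about $M(t)$.

*Chaos.* Let $s,t$ lie in one of the unit intervals $A$ above. Condition on $h_E(s)=x$ with $|x|\le1/G$, an event of total probability at least $c/G$. The increment $h_E(t)-h_E(s)$ is then Gaussian. Its mean has modulus at most $2\Psi_0+C\varepsilon^3\hat z\le3/G$, and its standard deviation is at most $C\varepsilon^2|t-s|$.

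The increment therefore has modulus at most $4/G$ with conditional probability at least $c/(1+G\varepsilon^2|t-s|)$. Hence
$$\varepsilon^2k_E(s,t)\ge\frac{c}{|t-s|+1/L},\qquad R(A)\ge c\log(1+L/2).$$

For a suitable constant $C$, every interval of length $\ell=C\Theta$ contains a complete half-cycle. Its product in Proposition 3 is at least $\big(1+c\log(1+L/2)\big)^{c\Theta}$. For a large enough constant $L$, this exceeds $5e^{2\ell}$, so the orbit is chaotic. ∎
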